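# When Does the Consensus Reveal the Data? A Sharp Threshold for Ensemble Distillation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated ensemble distillation, clients protect their data by sharing only predictions on an unlabeled public dataset. Existing theory shows that many public inputs and many rounds make this procedure accurate. We ask when they make the private data recoverable. We study the kernel ridge regression (KRR) algorithms of Park, Hong and Hwang (2023) with Gaussian, Laplace and half-integer Matérn kernels, and a passive observer who sees only the averaged predictions, in exact arithmetic. For $n$ private points in $\mathbb R^d$, $p$ public points and $t$ rounds, we prove that these averages almost surely determine every private input, and the grouping of the inputs into clients, once $\sum_{a=1}^p\min(a,t-2,n)>nd$. If $n\ge 2p$ and the inequality is reversed, no input is determined. Thus about $\sqrt{2nd}$ public points can suffice, whereas the known reconstruction guarantee for kernel predictors needs more than $nd$. We also show that the centralized learning rate is attainable below the threshold. The main proof combines the Ax–Schanuel theorem with a symmetry argument.

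## 1. Introduction

Federated learning (FL) is used when data cannot be pooled. Distillation-based FL (Li & Wang, 2019) keeps the models private as well. Each client predicts on public inputs, the server averages the predictions into a consensus, and each client retrains on its own data together with the consensus.

Park et al. (2023) analyze this procedure for KRR. They prove that iterating it with a de-regularization step attains the centralized rate for any number of clients, provided that the public dataset is at least about as large as all private datasets together. Park et al. (2024) list this algorithm as preserving local data privacy, since no data or models are exchanged. Neither work examines what the consensus itself discloses.

One consensus vector has $p$ entries, so one might expect the $nd$ private coordinates to stay undetermined while $p<nd$. Iteration changes this. The consensus follows an affine recursion whose linear part contains a symmetric $p\times p$ matrix built from the private inputs, and each round reveals the action of this matrix on one more vector. Up to $p(p+1)/2$ equations accumulate. However, they are transcendental, they involve a sum over all clients, and their directions depend on unknown labels. Counting them does not show that they are independent or that their solution is unique.

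Our contributions are the following.

1. We find the threshold in $(p,t)$ at which the consensus determines the private inputs and their grouping. One equation more than the number of unknowns gives global uniqueness (Section 4.2).
2. We find a separate threshold, $p=n/2$, for the labels. At the public dataset sizes assumed by Park et al. (2023), $2d+3$ rounds determine the entire private dataset when $n$ is large (Section 4.3).
3. We show that their de-regularized algorithm attains the centralized rate with $o(\sqrt n)$ public points, which is below both thresholds (Section 5).

## 2. Related Works

**Theory of Distillation in FL:** Park et al. (2023; 2024) bound the risk of iterative distillation with kernel models. Our risk bound uses their fixed-point equation and the Nyström concentration technique of Rudi et al. (2015).

**Privacy of Shared Predictions:** Jagielski et al. (2023) and Shi et al. (2025) give empirical inference attacks on distillation. Secure aggregation (Bonawitz et al., 2017) hides individual uploads but releases their average, which is all that our observer uses. Xu & Neglia (2021) recover local least-squares models from the iterates of parameter-sharing FL, and Quan & Montana (2026) recover ridge statistics by actively probing repeated releases. Lemma 3.3 is an observation of the same kind. Our main task is to pass from such statistics to the data.

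**Data Reconstruction:** The closest result is due to Barzilai et al. (2025). They show that a kernel expansion with $n$ centers is determined by more than $n(d+2)$ random evaluations, or more than $n(d+1)$ for analytic kernels. Applied to the first consensus, this identifies the pooled inputs when $p$ is that large. Iurada et al. (2025) find a scale $nd$ for the number of random features needed for reconstruction. Compared with Barzilai et al., we treat a narrower class of kernels and almost every dataset rather than every dataset. In return, for $n\ge 8d$ the required number of public points drops to order $\sqrt{nd}$, and we obtain the grouping, the dependence on rounds and a converse.

**Generic Identifiability:** Standard arguments for analytic models (Sontag, 2002) use a fresh generic experiment for each equation. Here up to $p(p+1)/2$ equations share $p$ points. We instead use the theorem of Ax (1971), with a dimension count in the style of Zilber (2002). Améndola & Rodriguez (2026) apply Ax's theorem to a different statistical question, the modes of Gaussian mixtures. Our reduction to invariant subspaces is the classical Harder–Narasimhan argument. Taveira Blomenhofer & Casarotti (2023) use invariance for a related purpose for secant varieties.

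## 3. Backgrounds

Appendix A contains the details for this section.

### 3.1. Preliminaries and Notations

There are $m$ clients with $N$ points each, and $n=mN$. The private inputs $X=(x_1,\dots,x_n)$ and labels $y\in\mathbb R^n$ are listed client by client, with blocks $(X_j,\mathbf y_j)$. The public inputs are $Z=(z_1,\dots,z_p)$. Our $p$ is the $N_p$ of Park et al. (2023). Define
$$K=k(Z,Z),\qquad A_j=k(Z,X_j),\qquad B_j=k(X_j,X_j),$$
and let $A=[A_1,\dots,A_m]$ and $B=\mathrm{diag}(B_1,\dots,B_m)$.

**Technical Assumptions:** The following hold throughout Section 4.

**Assumption 3.1.** We have $d\ge2$ and
$$k(x,x')=\pi(\|x-x'\|)\exp(-c\|x-x'\|^\gamma),$$
where $c>0$, $\gamma\in(0,2]$ is rational, and $\pi$ is a polynomial that is positive on $[0,\infty)$ with $\pi(0)=1$. The kernel is strictly positive definite and strictly decreasing in the distance.

**Assumption 3.2.** We have $n\ge3$, and $(X,Z,y)$ has a joint Lebesgue density.

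Assumption 3.1 covers the Gaussian, Laplace and half-integer Matérn kernels at every bandwidth. Assumption 3.2 allows heterogeneous clients and shifted public data.

### 3.2. Ensemble Distillation and Its Closed Form

Fix $\alpha\in(0,1)$, $\lambda>0$ and $\lambda_0\in\{0,\lambda\}$, and put $\Gamma=I+p\lambda_0K^{-1}$. Each client first fits KRR with parameter $\lambda$ to its own data. Round $\ell=0,\dots,t-1$ then has three steps.

1. The server obtains the consensus $w_\ell=\frac1m\sum_jf_j(Z)$.
2. It broadcasts $w=\Gamma w_\ell$, or $w=w_\ell$ in the last round.
3. Client $j$ replaces $f_j$ by the minimizer of
$$\frac{\alpha}{N}\|f(X_j)-\mathbf y_j\|^2+\frac{1-\alpha}{p}\|f(Z)-w\|^2+\lambda\|f\|_{\mathbb H_k}^2 .$$

The choices $\lambda_0=0$ and $\lambda_0=\lambda$ give Algorithms 1 and 2 of Park et al. (2023). Set
$$\sigma=\frac{N\lambda}{\alpha},\qquad \nu=\frac{p\lambda}{1-\alpha},\qquad \eta=\nu-p\lambda_0\in\{\nu,\alpha\nu\},$$
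$$G=(K+\nu I)^{-1},\qquad R=I-\eta G,\qquad C_j=B_j+\sigma I-A_j^\top GA_j\succ0,$$
and let $C=\mathrm{diag}(C_1,\dots,C_m)$. The central object is the symmetric matrix
$$\Phi=AC^{-1}A^\top=\sum_{j=1}^mA_jC_j^{-1}A_j^\top .$$

**Lemma 3.3.** *The consensus satisfies*
$$w_0=\tfrac1mA(B+N\lambda I)^{-1}y,\qquad w_{\ell+1}=Rw_\ell+\tfrac\nu mG\big(AC^{-1}y-\Phi G\Gamma w_\ell\big).\tag{1}$$
*Hence $\delta_\ell=w_{\ell+1}-w_\ell$ and $v_\ell=G\Gamma\delta_\ell$ satisfy*
$$\delta_{\ell+1}=R\delta_\ell-\tfrac\nu mG\,\Phi v_\ell.\tag{2}$$
*In particular, $K$ and $w_0,\dots,w_{t-1}$ determine $V=[v_0,\dots,v_{t-3}]$ and $\Phi V$.*

## 4. What the Consensus Determines

### 4.1. Problem Formulation

- The observer knows $k$, $Z$, $m$, $N$ and the hyperparameters. It sees only the *transcript* $\mathbf w=(w_0,\dots,w_{t-1})$, and it cannot influence the protocol.
- A *relabeling* permutes the clients and permutes the points within each client. It leaves $\mathbf w$ unchanged.
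- The inputs are *determined* if, for every $(X',y')\in\mathbb R^{nd}\times\mathbb R^n$ with the same transcript, $X'$ is a relabeling of $X$. The observer then also knows which points belong to the same client.
- An input $x_i$ is *movable* if there is a smooth curve of datasets through $(X,y)$ along which $\mathbf w$ is constant and $x_i$ has nonzero velocity.

### 4.2. The Threshold for the Inputs

For $t\ge2$ define
$$\omega=\sum_{a=1}^p\min(a,\,t-2,\,n)=qp-\binom q2,\qquad q=\min(t-2,\,n,\,p).$$

**Theorem 4.1.** *Let $t\ge2$.*

*(a) If $\omega>nd$, then almost surely the inputs are determined.*

*(b) If $m\ge2$ and $\omega+(2p-n)_+<nd$, then almost surely every input is movable.*

Part (a) is proved in Appendix B and part (b) in Appendix C.2. For $m\ge2$ and $n\ge2p$, the theorem decides every case except $\omega=nd$. The transition goes directly from no input determined to all inputs determined. Its location does not depend on $\alpha$, $\lambda$, the bandwidth or de-regularization.

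When $p\le n$ and $t\ge p+2$, the condition in (a) reads
$$p(p+1)/2>nd .$$
For example, take $n=10^4$ and $d=3$. With 244 public points, no number of rounds determines any input. With 245, all inputs are eventually determined. The guarantee of Barzilai et al. (2025) requires more than 40,000.

The proof of (a) has three steps. If a second dataset had the same transcript, its kernel values would satisfy many algebraic relations with the true ones. Ax's theorem and a rank inequality show that this forces each of its kernel values to be a monomial in the true ones. Finally, the poles of $\Phi$ force this monomial substitution to be a relabeling.

*Remark 4.2.* Analyticity and strict positive definiteness alone do not give a square-root threshold. Take $d=N=1$ and $k(x,x')=1/(1+(x-x')^2)$. By partial fractions, the functions $k(z_a,\cdot)k(z_b,\cdot)$ span a space of dimension at most $4p$. So $\Phi$ lies in a fixed space of that dimension, and by (1) the transcript factors through $6p$ numbers. The inputs are therefore almost surely not determined when $n>6p$.

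### 4.3. The Labels and Some Consequences

**Theorem 4.3.** *Let $m,t\ge2$. The following holds almost surely. If $2p\ge n$, then $X$ and the transcript determine $y$. If $2p<n$, then any one label can be given any value, without changing $X$ or the transcript, by adjusting the other labels.*

The proof is in Appendix C.1. Theorems 5.1 and 5.5 of Park et al. (2023), on one-shot and iterative distillation, both assume $p\ge(m-1)N$. At this size the two procedures disclose very different amounts.

**Corollary 4.4.** *Let $m\ge2$.*

*(a) If $p=(m-1)N$ and $t\le2$, then almost surely every input is movable.*

*(b) If $p\ge(m-1)N$, $n>2d(2d+1)$ and $t\ge2d+3$, then almost surely the transcript determines $(X,y)$ up to relabeling.*

Without secure aggregation, the local sample size takes the place of the total one.

**Corollary 4.5.** *Suppose that the observer sees the individual uploads. If $N\ge3$, $t\ge p+2$ and $\sum_{a=1}^p\min(a,N)>Nd$, then almost surely each $X_j$ is determined up to order.*

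Both corollaries are proved in Appendix C.3.

## 5. Learning Below the Threshold

We now ask whether accuracy requires crossing the threshold. Let $L_k=\int k_x\otimes k_x\,d\rho_{\mathbf x}$ be the covariance operator on $\mathbb H_k$.

**Theorem 5.1.** *Let Assumption 3.1 hold. Let the private pairs be IID, with inputs from a distribution $\rho_{\mathbf x}$ that has a density, and with bounded conditional variance. Let the public inputs be independent draws from $\rho_{\mathbf x}$. Assume that the regression function is $f_0=L_k^rg_0$ with $g_0\in\mathbb H_k$ and $r\in[0,\frac12]$, and that for some $s\in(0,1)$,*
$$\sup_{x\in\operatorname{supp}\rho_{\mathbf x}}\langle k_x,(L_k+\lambda I)^{-1}k_x\rangle\le c_1\lambda^{-s}\qquad(0<\lambda\le1).\tag{3}$$
*Take $m\ge2$, $\alpha=1/m$, $\lambda_0=\lambda=n^{-1/(2r+1+s)}$ and $t=\infty$. There is a constant $c_2$ such that, if $p\ge c_2\,n^{s/(2r+1+s)}\log n$, then every final local model satisfies, uniformly in $m$,*
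$$\mathbf E\|f_j-f_0\|^2_{L^2_{\rho_{\mathbf x}}}=O\Big(n^{-\frac{2r+1}{2r+1+s}}\Big).$$

The proof is in Appendix C.4. This is the rate of centralized KRR, and it is minimax when the eigenvalues of $L_k$ decay like $i^{-1/s}$ (Caponnetto & De Vito, 2007). By the Gagliardo–Nirenberg inequality, (3) holds with $s=d/(2\tau)$ if $\rho_{\mathbf x}$ lives on a cube with density bounded below and $\mathbb H_k$ embeds in a Sobolev space of order $\tau>d/2$. This covers the three kernel families named above.

Since $s/(2r+1+s)<1/2$, the smallest admissible $p$ is $o(\sqrt n)$. With this choice, Assumption 3.2 and large $n$, the algorithm attains the centralized rate while its transcript determines no input and no label, however many rounds are run.

## 6. Conclusions

Iteration lowers the number of public points that determine the private inputs to about $\sqrt{2nd}$. The public dataset sizes in the original analysis lie far above this threshold, although a size below it already gives the centralized rate.

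Our results concern identifiability from exact predictions. We give no efficient reconstruction algorithm and no bound on the numerical precision required. Conversely, movability is much weaker than differential privacy. The range $nd-(2p-n)_+\le\omega\le nd$ remains open.

## A. Details on Section 3

### A.1. Proof of Lemma 3.3

The formula for $w_0$ is the usual KRR solution. Given a broadcast $w$, the new model is $k(\cdot,X_j)\xi+k(\cdot,Z)\zeta$, where
$$(B_j+\sigma I)\xi+A_j^\top\zeta=\mathbf y_j,\qquad A_j\xi+(K+\nu I)\zeta=w.$$
The system matrix is positive definite, and so is its Schur complement $C_j$. Elimination gives $\zeta=G(w-A_j\xi)$ and $\xi=C_j^{-1}(\mathbf y_j-A_j^\top Gw)$. The upload is therefore
$$w-\nu\zeta=KGw+\nu GA_jC_j^{-1}(\mathbf y_j-A_j^\top Gw).\tag{4}$$
Put $w=\Gamma w_\ell$, use $KG\Gamma=R$, and average over $j$. This gives (1), and taking differences gives (2). □

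### A.2. Kernel Values as Free Variables

Let $\mathcal O$ be the set of $(X,Z,y)$ whose $n+p$ inputs are distinct. It is open and has full measure. It is connected because $d\ge2$.

For a pair $e$ of inputs at distance $\Delta_e$, write
$$\psi_e=-c\Delta_e^\gamma,\qquad u_e=\pi(\Delta_e)\exp(\psi_e).$$
These functions are analytic on $\mathcal O$. The *exponent* $\psi_e$ and the factor $\pi(\Delta_e)$ are algebraic over $\mathbb R(X,Z)$.

Let $\mathcal E$ consist of the public–private pairs $(a,i)$ and the pairs of private points in the same client. Then $u=(u_e)_{e\in\mathcal E}$ lists the entries of $A$ and the off-diagonal entries of the $B_j$. By (1), $\mathbf w$ is rational in $(K,u)$ and linear in $y$.

**Lemma A.1.** *On any connected open subset of $\mathcal O$, the exponents of all pairs are linearly independent modulo constants. The functions $u_e$ $(e\in\mathcal E)$ and $K_{ab}$ $(a<b)$ are algebraically independent over $\mathbb R(X,Z,y)$.*

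*Proof.* Differentiate a linear relation once in each of the two points of a pair. Only the term of that pair survives. The Hessian of $\|\cdot\|^\gamma$ is nonzero for $d\ge2$, so its coefficient vanishes. The second claim follows from Lemma D.1, because the exponents and the nonzero factors $\pi(\Delta_e)$ are algebraic over $\mathbb R(X,Z)$. □

A nonzero analytic function on $\mathcal O$ vanishes only on a null set. Hence a matrix that is rational in $(K,u,y)$ almost surely has its *generic rank*, meaning its rank when these quantities are independent variables. We may bound the generic rank from below by substituting any real values at which the matrix is defined. These values need not come from points in $\mathbb R^d$.

One substitution will be used repeatedly. Take $B=I$ and replace $A$ by $\epsilon A$. By (1) and (2),
$$v_\ell=\epsilon c_0\,G^2\Gamma R^\ell Ay+O(\epsilon^3),\qquad c_0=\frac1m\Big(\frac{\nu}{1+\sigma}-\frac{\eta}{1+N\lambda}\Big).\tag{5}$$
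Here $c_0\ne0$. For $\eta=\nu$ this holds because $\sigma>N\lambda$. For $\eta=\alpha\nu$ it holds because $\nu/(1+\sigma)=\alpha\nu/(\alpha+N\lambda)$.

We also fix a convenient value $K_*$ of $K$: the tridiagonal matrix with unit diagonal and off-diagonal entries $1/3$. At $K_*$ we have $G^2\Gamma\succ0$, and $R$ has distinct eigenvalues and hence a cyclic vector.

## B. Proof of Theorem 4.1(a)

Throughout this appendix $\omega>nd$. This implies $t\ge3$. It also implies $p\ge d+2$, since otherwise $\omega\le1+2+(d-1)n\le nd$.

### B.1. A Rank Inequality

For $\theta\in\mathbb R^{\mathcal E}$ let $\partial_\theta=\sum_e\theta_eu_e\,\partial/\partial u_e$. Write $\theta=(\Theta,\Xi)$, so that $\partial_\theta A=\Theta\circ A$ and $\partial_\theta B=\Xi\circ B$. Here $\circ$ is the entrywise product, and $\Xi$ is symmetric with zero diagonal. For a subspace $T\subset\mathbb R^{\mathcal E}$, define:

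- $\mathcal R(T)$, the generic rank of the map $\theta\mapsto(\partial_\theta\Phi)V$ on $T$;
- $\mathcal D(T)$, the dimension, at almost every point of $\mathcal O$, of the space of velocities $\dot X\in\mathbb R^{nd}$ with $(D_X\psi_e[\dot X])_{e\in\mathcal E}\in T$.

**Lemma B.1.** *$\mathcal R(T)>\mathcal D(T)$ for every subspace $T\ne0$.*

*Proof.* **Step 1: reduction to invariant subspaces.** Dimensions of images are submodular and dimensions of preimages are supermodular. So $h=\mathcal R-\mathcal D$ satisfies
$$h(T_1+T_2)+h(T_1\cap T_2)\le h(T_1)+h(T_2).$$
A sum of minimizers of $h$ is therefore a minimizer, and there is a unique largest one. Since $h$ is invariant under permutations of the public points, so is this subspace.

Step 2 will show $\mathcal D(0)=0$, so $h(0)=0$. If some nonzero subspace has $h\le0$, the largest minimizer is thus nonzero and has $h\le0$. It suffices to prove the lemma for invariant $T$.

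The representation $\mathbf 1^\perp\subset\mathbb R^p$ of the symmetric group is absolutely irreducible. Hence an invariant subspace has the form
$$T=(\mathbf 1^\perp\otimes U)\oplus T_0,$$
where $U\subset\mathbb R^n$ is a subspace, the first summand has $\Xi=0$, and each element of $T_0$ has a matrix $\Theta$ with constant columns. Let $b=\dim U$, and choose a set $J$ of $b$ coordinates onto which $U$ projects bijectively.

**Step 2: $\mathcal D(T)\le bd$.** Suppose that $D_X\psi[\dot X]=(\Theta,\Xi)\in T$ and that $\dot x_i=0$ for $i\in J$. After its columns are centered, $\Theta$ has rows in $U$ and vanishes on $J$, so it is zero. Thus, for every $i$,
$$\big\langle\dot x_i,\ \|x_i-z_a\|^{\gamma-2}(x_i-z_a)\big\rangle$$
does not depend on $a$. Generically the $p$ vectors on the right affinely span $\mathbb R^d$, as one sees by placing $d+1$ public points at the vertices of a simplex inscribed in the unit sphere about $x_i$. So $\dot X=0$, which proves the bound.

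**Step 3: the case $b=0$.** Take $0\ne\theta\in T$. We show that $(\partial_\theta\Phi)v_0\not\equiv0$. Set $K=K_*$ and fix $0\ne\xi\in\mathbb R^p$.

Suppose that column $i$ of $\Theta$ equals $\vartheta\mathbf 1\ne0$. Let $B=I$ and $y=e_i$, and let the only nonzero column of $A$ be the $i$th, equal to $\epsilon\xi$. Then $\partial_\theta\Phi=2\vartheta\epsilon^2(1+\sigma)^{-1}\xi\xi^\top+O(\epsilon^4)$.

Otherwise $\Theta=0$ and some $\Xi_{il}\ne0$. Make the same choices, but also set column $l$ of $A$ to $\epsilon\xi$ and $B_{il}=B_{li}=\epsilon$. Then $\partial_\theta\Phi=-2\Xi_{il}\epsilon^3(1+\sigma)^{-2}\xi\xi^\top+O(\epsilon^4)$.

In both cases $v_0=\epsilon c_0G^2\Gamma\xi+O(\epsilon^2)$ and $\xi^\top G^2\Gamma\xi>0$. Hence $\mathcal R(T)\ge1>\mathcal D(T)$.

**Step 4: a lower bound for $b\ge1$.** Put
$$q_b=\min(t-2,b,p),\qquad \omega_b=\sum_{a=1}^p\min(a,t-2,b)=q_bp-\binom{q_b}2.$$
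Use the substitution (5) with the columns outside $J$ set to zero, and regard $A$ as a $p\times b$ matrix. Dividing by $\epsilon^3$ and letting $\epsilon\to0$ shows that $\mathcal R(T)$ is at least the rank of
$$\mathcal L(\Theta)=(\dot AA^\top+A\dot A^\top)V_0,\qquad \dot A=\Theta\circ A,\qquad V_0=[G^2\Gamma R^\ell Ay]_{0\le\ell<q_b},$$
on the $p\times b$ matrices $\Theta$ with zero column sums.

For generic $(K,A,y)$, the matrix $A^\top V_0$ has rank $q_b$. To see this, take $K=K_*$ and $y=e_1$, and let the first $q_b$ columns of $A$ be $W=[\xi,R\xi,\dots,R^{q_b-1}\xi]$ with $\xi$ cyclic. Then $A^\top V_0$ contains the block $W^\top G^2\Gamma W\succ0$.

Fix generic values and first ignore the constraint on column sums. Since $A$ has no zero entry, $\dot A$ is arbitrary. Let $H$ be a left inverse of $A^\top V_0$, and take $\dot A=YH$ with $Y\in\mathbb R^{p\times q_b}$. The image is
$$Y+AH^\top Y^\top V_0.$$
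If it vanishes, then $Y$ is determined by $V_0^\top Y$, and multiplying by $V_0^\top$ shows that $V_0^\top Y$ is skew-symmetric. So this map of $Y$ has a kernel of dimension at most $\binom{q_b}2$, and the unconstrained rank of $\mathcal L$ is at least $\omega_b$.

**Step 5: the column sums.** Let $b\ge3$. We show that $\ker\mathcal L$ realizes every vector of column sums, so that the constraint costs no rank.

The kernel contains $\dot A=AS$ for every skew-symmetric $S$. The $i$th column sum of the corresponding $\Theta$ is $\sum_lS_{li}\varrho_{il}$, where $\varrho_{il}=\sum_aA_{al}/A_{ai}$. A vector $\zeta$ orthogonal to all such vectors of column sums satisfies $\zeta_i\varrho_{il}=\zeta_l\varrho_{li}$ for all $i,l$. This forces $\zeta=0$ if all $\varrho_{il}$ are nonzero and
$$\varrho_{12}\varrho_{23}\varrho_{31}\ne\varrho_{21}\varrho_{32}\varrho_{13}.$$
These conditions hold generically. Indeed, let the first row of $A$ begin with $(1,L,L^2)$ and let all other entries be $1$. As $L\to\infty$, the two sides are asymptotic to $(p-1)L^2$ and $(p-1)^2L^2$, and $p\ge3$. Therefore
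$$\mathcal R(T)\ge\omega_b\ge\tfrac bn\,\omega>bd.$$

For $b\le2$ we use $\mathcal R(T)\ge\omega_b-b$.

- If $b=1$, this is $p-1>d$.
- If $b=2$ and $t\ge4$, it is $2p-3>2d$.
- If $b=2$ and $t=3$, then $p=\omega\ge3d+1$, so it is $p-2\ge3d-1>2d$.

Together with Step 2, this proves the lemma. □

### B.2. Monomial Symmetries of $\Phi$

Fix $K\succ0$ and regard $\Phi$ as a function of $u$. Let
$$\Omega=\{u\in(0,\infty)^{\mathcal E}:C_j(u)\succ0\text{ for all }j\}.$$
The condition $C_j\succ0$ is equivalent to positive definiteness of the system matrix in Appendix A.1, which is affine in $u$ and has a fixed diagonal. So $\Omega$ is open, convex and bounded, and it contains $(0,\epsilon)^{\mathcal E}$ for small $\epsilon$.

**Lemma B.2.** *Let $\mu(u)_e=\kappa_e\prod_fu_f^{Q_{ef}}$, with $\kappa_e>0$ and $Q$ invertible. Suppose that $\Phi(\mu(u))=\Phi(u)$ for all positive $u$ at which $C(u)$ and $C(\mu(u))$ are invertible, and that $\mu(\Omega)\cap\Omega\ne\emptyset$. Then $A(\mu(u))$ is obtained from $A(u)$ by a fixed relabeling of the columns.*

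*Proof.* Let $\mathcal S$ be the closed semialgebraic set of $u$ such that $C_jv=0$ and $A_jv=0$ for some $j$ and some $v\ne0$. Such a $v$ satisfies $(B_j+\sigma I)v=0$. Normalize one coordinate to $v_i=1$. The equations then express the $p$ entries of column $i$ of $A_j$, and the $N-1$ off-diagonal entries of column $i$ of $B_j$, in terms of the other entries and the $N-1$ free coordinates of $v$. So $\mathcal S$ has codimension at least $p\ge2$.

Since $\mu$ is a diffeomorphism of the positive orthant, $\Omega_1=\Omega\setminus\mu^{-1}(\mathcal S)$ is connected and dense in $\Omega$. The set $\{u\in\Omega_1:\mu(u)\in\Omega\}$ is nonempty and open. We claim that it is also closed in $\Omega_1$.

Let $u^{(i)}\to u\in\Omega_1$ with $u^{(i)}$ in this set, and suppose that $\mu(u)\notin\Omega$. At $\mu(u)$, some $C_j$ has a null vector $v$, and $\xi=A_jv\ne0$ because $\mu(u)\notin\mathcal S$. At the points $\mu(u^{(i)})$, the Cauchy–Schwarz inequality gives
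$$\xi^\top\Phi\,\xi\ \ge\ \frac{(\xi^\top A_jv)^2}{v^\top C_jv}\longrightarrow\infty.$$
This contradicts $\Phi(\mu(u^{(i)}))=\Phi(u^{(i)})\to\Phi(u)$, and proves the claim.

Thus $\mu(\Omega_1)\subset\Omega$, so $\mu$ is bounded on $(0,\epsilon)^{\mathcal E}$. This forces $Q$ to have nonnegative entries. The same argument applies to $\mu^{-1}$ and $Q^{-1}$. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. So $\mu$ permutes the coordinates, raises them to positive powers and rescales them. By continuity, $\Phi\circ\mu=\Phi$ holds for all small $u\ge0$.

We now test this identity on vectors $u$ with one or two nonzero coordinates.

1. If $u$ is supported on a private pair, then $\Phi=0$. If it is supported on $(a,i)$, then $\Phi=\varphi_a(u_{ai}^2)\,e_ae_a^\top$, where $\varphi_a(x)=x/(1+\sigma-G_{aa}x)$ is strictly increasing near $0$. Hence $\mu$ moves the coordinate $(a,i)$ to some coordinate $(a,\tau_a(i))$ without changing its value. Each $\tau_a$ is a permutation.
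2. If $u$ is supported on $(a,i)$ and $(a',i)$, then $\Phi$ has rank one. Since $\operatorname{rank}\Phi=\operatorname{rank}A$, we get $\tau_a(i)=\tau_{a'}(i)$. So all $\tau_a$ equal one permutation $\tau$.
3. Let $u$ be supported on $(a,i)$ and $(a,l)$. Then $\Phi_{aa}=\varphi_a(u_{ai}^2+u_{al}^2)$ if $i$ and $l$ belong to the same client. Otherwise $\Phi_{aa}=\varphi_a(u_{ai}^2)+\varphi_a(u_{al}^2)$, which is strictly smaller because $G_{aa}>0$. So $\tau$ preserves the partition into clients. □

### B.3. Completion of the Proof

Suppose that, on a set of positive measure, some $(X',y')$ has the same transcript as $(X,y)$ although $X'$ is not a relabeling of $X$. This relation is definable in the real exponential field. By Lemma D.2, we can choose such $(X',y')$ as analytic functions of $(X,Z,y)$ on an open box $\mathcal U\subset\mathcal O$.

Primes will denote quantities computed from $(X',Z)$. After shrinking $\mathcal U$, each $\Delta'_e$ is either identically zero or nowhere zero, so all primed quantities are analytic.

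**Step 1: an upper bound on a transcendence degree.** Let $F=\mathbb R(Z,K)$. For a set of analytic functions on $\mathcal U$, write $\mathrm{td}$ for its transcendence degree over $F$.

Let $\mathcal P$ be the $\mathbb Q$-span of the real constants and the exponents of the public–public pairs. Elements of $\mathcal P$ and their exponentials are algebraic over $F$. Working modulo $\mathcal P$, put
$$\Lambda=\operatorname{span}_{\mathbb Q}(\psi_e)_{e\in\mathcal E},\qquad \Lambda'=\operatorname{span}_{\mathbb Q}(\psi'_e)_{e\in\mathcal E},\qquad \Lambda_0=\Lambda\cap\Lambda'.$$
By Lemma A.1, $\dim\Lambda=|\mathcal E|$. Let $r_y$ be the generic rank of $y\mapsto\mathbf w$, and consider the sets of functions
$$E=\{X,\,y,\,e^\Lambda\},\qquad E'=\{X',\,\mathbf w,\,e^{\Lambda'}\},\qquad E_0=\{\Lambda_0,\,\mathbf w,\,e^{\Lambda_0}\}.$$
They satisfy
$$\begin{aligned}
\mathrm{td}\,E&\le nd+n+\dim\Lambda,\\
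\mathrm{td}\,E'&\le nd+r_y+\dim\Lambda',\\
\mathrm{td}(E\cup E')&\ge nd+n+\dim(\Lambda+\Lambda').
\end{aligned}$$
The first bound is immediate. For the second, $\mathbf w=\mathbf w'$ lies in the column space of a matrix of rank at most $r_y$ whose entries are algebraic over $F(X',e^{\Lambda'})$. For the third, apply Lemma D.1 to a basis of $\Lambda+\Lambda'$ together with the $\binom p2$ public exponents. All these functions and their exponentials are algebraic over $F(E\cup E')$. Then subtract the transcendence degree $pd+\binom p2$ of $F$ over $\mathbb R$.

Every element of $E_0$ is algebraic over both $F(E)$ and $F(E')$. Submodularity of transcendence degree gives
$$\mathrm{td}\,E_0\le\mathrm{td}\,E+\mathrm{td}\,E'-\mathrm{td}(E\cup E')\le nd+r_y+\dim\Lambda_0.\tag{6}$$

**Step 2: a lower bound.** Identify $\Lambda$ with $\mathbb Q^{\mathcal E}$, and let $T\subset\mathbb R^{\mathcal E}$ be the orthogonal complement of $\Lambda_0$. We use the fact that transcendence degree is at least the Jacobian rank with respect to derivations that vanish on the base field. The derivatives in $X$ vanish on $F$, so
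$$\mathrm{td}\,\Lambda_0\ge nd-\mathcal D(T).\tag{7}$$

Next take $F(X)$ as the base field. By Lemma A.1, $(u,y)$ are independent variables over it. Up to algebraic elements, $e^{\Lambda_0}$ generates the same field as the monomials $u^\xi$ with $\xi\in\Lambda_0\cap\mathbb Z^{\mathcal E}$. With respect to $u_e\partial/\partial u_e$ and $\partial/\partial y_i$, the Jacobian of these monomials and $\mathbf w$ has rank
$$\dim\Lambda_0+\operatorname{rank}\big(D\mathbf w|_{T\oplus\mathbb R^n}\big).$$
If a direction $(\theta,\dot y)$ annihilates $\mathbf w$, then it annihilates $V$ and $\Phi V$ by Lemma 3.3, so $(\partial_\theta\Phi)V=0$. The kernel of the restricted Jacobian thus has dimension at most $(\dim T-\mathcal R(T))+(n-r_y)$, and its rank is at least $\mathcal R(T)+r_y$.

Since $\Lambda_0$ is algebraic over $F(X)$, this bound adds to (7):
$$\mathrm{td}\,E_0\ge nd-\mathcal D(T)+\dim\Lambda_0+\mathcal R(T)+r_y.$$
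Comparison with (6) gives $\mathcal R(T)\le\mathcal D(T)$. By Lemma B.1, $T=0$, that is, $\Lambda\subset\Lambda'$.

As $\dim\Lambda'\le|\mathcal E|$, we conclude that $\psi'=Q\psi$ modulo $\mathcal P$ for an invertible rational matrix $Q$. In particular, every $\Delta'_e$ is algebraic over $\mathbb R(X,Z)$ and does not depend on $y$. Hence
$$u'_e=\kappa_e\prod_fu_f^{Q_{ef}},\tag{8}$$
where the $\kappa_e$ are positive analytic functions of $(X,Z)$ that are algebraic over $F(X)$.

**Step 3: $\Phi=\Phi'$.** Fix generic $(X,Z)$ and let $y$ range over an open set. The matrices $A'$ and $\Phi'$ stay fixed. Since $w_0=w_0'$, formula (1) gives $\operatorname{ran}A\subset\operatorname{ran}A'$. The ranges are equal because $A$ has rank $\min(n,p)$. So $\Phi-\Phi'$ vanishes on $\ker A^\top$.

By Lemma 3.3, it also vanishes on the range of the linear map $y\mapsto v_0$. By (5), the map $y\mapsto A^\top v_0$ has generic rank $\min(n,p)$, so these two subspaces together span $\mathbb R^p$. Thus $\Phi=\Phi'$ generically, and by continuity on all of $\mathcal U$.

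**Step 4: the contradiction.** Let $D$ be a common denominator of the entries of $Q$. Substitute (8) into $\Phi=\Phi'$ and multiply by $\det C\det C'$. Each entry becomes a Laurent polynomial relation in the $u_f^{1/D}$, with coefficients that are polynomials in $\kappa$ and $G$. These coefficients are algebraic over $F(X)$, while the $u_f^{1/D}$ are algebraically independent over $F(X)$. So every coefficient vanishes identically.

Now fix a point of $\mathcal U$ at which $Z$ affinely spans $\mathbb R^d$, and freeze $K$ and $\kappa$ there. Then (8) defines a map $\mu$ with $\Phi\circ\mu=\Phi$ wherever both sides are defined. The actual values $u$ and $u'=\mu(u)$ both lie in $\Omega$. By Lemma B.2 there is a relabeling $\tau$ with
$$k(z_a,x'_{\tau(i)})=k(z_a,x_i)\qquad\text{for all }a,i.$$
The kernel is strictly decreasing in the distance, and distances to an affinely spanning set determine a point. Hence $x'_{\tau(i)}=x_i$ for all $i$, contrary to the choice of $X'$. □

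## C. Remaining Proofs

### C.1. Proof of Theorem 4.3

By (1), for $t\ge2$ the map $y\mapsto\mathbf w$ has the same kernel as
$$y\mapsto\big(A(B+N\lambda I)^{-1}y,\ AC^{-1}y\big).$$
So $r_y\le\min(n,2p)$. For the reverse bound, order the points cyclically through the clients, so that consecutive points belong to different clients. Take $K=I$ and $B=I$. In row $a$ of $A$, put $\epsilon$ and $2\epsilon$ at positions $2a-1$ and $2a$ whenever they exist, and put zeros elsewhere.

Then $C$ is diagonal, with different entries at these two positions. The map splits into invertible $2\times2$ blocks, possibly one block of rank one, and zero rows or columns. Hence $r_y=\min(n,2p)$, which proves the first claim.

If $n>2p$, the kernel is nonzero. So for some $i$, the map $y\mapsto(\mathbf w,y_i)$ has generic rank larger than $r_y$. Relabelings act transitively on the points, so this holds for every $i$. Thus the kernel almost surely contains a vector with nonzero $i$th entry, and we can add any multiple of it to $y$. □

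### C.2. Proof of Theorem 4.1(b)

Consider the derivative $D\mathbf w$ with respect to $(X,y)$. By (2) and induction, its kernel contains every direction with $\dot w_0=\dot w_1=0$ and $\dot\Phi V=0$.

The last condition amounts to at most $\omega$ linear equations, for two reasons. First, $\{SV:S=S^\top\}$ has dimension $\sum_a\min(a,\operatorname{rank}V)\le\sum_a\min(a,t-2)$. Second, $\dot\Phi$ vanishes as a quadratic form on $\ker A^\top$, so it lies in a space of dimension at most $\sum_a\min(a,n)$. Therefore
$$\dim\ker D\mathbf w\ \ge\ nd+n-2p-\omega\ >\ (n-2p)_+ .$$

By Appendix C.1, the right side is almost surely the dimension of the part of the kernel with $\dot X=0$. So for some $i$, the maximal rank of $D(\mathbf w,x_i)$ on $\mathcal O$ exceeds that of $D\mathbf w$. By symmetry this holds for every $i$. Since $\mathcal O$ is connected, all these maximal ranks are attained almost everywhere.

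At such a point, the constant rank theorem shows that the level set of $\mathbf w$ is locally a manifold with tangent space $\ker D\mathbf w$. For each $i$ it therefore contains a curve with $\dot x_i\ne0$. □

### C.3. Proofs of the Corollaries

*Corollary 4.4.* In (a) it suffices to treat $t=2$. Then $\omega=0$ and $2p-n<n$, so Theorem 4.1(b) applies. In (b) we have $p\ge n/2>d(2d+1)$, so
$$\omega\ge(2d+1)(p-d)\ge nd+\tfrac n2-d(2d+1)>nd.$$
Apply Theorem 4.1(a) and then Theorem 4.3. □

*Corollary 4.5.* Take $K=K_*$ and $Ay$ cyclic in (5). This shows that $v_0,\dots,v_{p-1}$ almost surely span $\mathbb R^p$. By (4), differences of the uploads of client $j$ then give $A_jC_j^{-1}A_j^\top$, and any one retrained upload gives $A_jC_j^{-1}\mathbf y_j$. Together with the first upload, these determine through (1) the transcript that client $j$ would produce alone. Apply Theorem 4.1(a) with $m=1$. □

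### C.4. Proof of Theorem 5.1

All norms here are $\mathbb H_k$-norms. Let $L_j$ and $L_Z$ be the empirical covariance operators of $X_j$ and $Z$. Let $\varepsilon_j$ be the noise vector of client $j$, and write $S_j^\top\xi=\frac1N\sum_i\xi_ik_{x_i}$, summing over that client's points. Put
$$H_j=L_j+\lambda I,\qquad \Sigma=L_Z+\lambda I.$$
The orthogonal projection $P$ onto $\operatorname{span}(k_{z_a})$ commutes with $\Sigma$, and $\Sigma=\lambda I$ on $\ker P$.

Let $\chi\ge1$ be the least number such that each of $\frac1m\sum_jH_j$, $\Sigma$ and $L_k+\lambda I$ is at most $\chi$ times each of the others. Always $\chi\le2/\lambda\le2n$. By (3) and Lemma D.3, for large $c_2$ and $n$ we have $\chi\le3$ with probability $1-O(n^{-8})$. Hence $\mathbf E\chi^8=O(1)$.

Park et al. (2023, Appendix C.6) show that the ensemble of the de-regularized iteration converges to $g=\frac1m\sum_jg_j$, where, with $h=Pg$,
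$$(\alpha H_j+(1-\alpha)\Sigma)\,g_j=\alpha S_j^\top\mathbf y_j+(1-\alpha)\Sigma h.$$
Define
$$\tilde H_j=\Sigma^{-1/2}H_j\Sigma^{-1/2},\qquad W_j=\Big(I+\frac{\tilde H_j}{m-1}\Big)^{-1},\qquad M=\frac1m\sum_jW_j\tilde H_j,$$
$$\mathbf e=\Sigma^{1/2}(h-f_0),\qquad \beta=\lambda\Sigma^{-1/2}f_0,\qquad \zeta_j=\Sigma^{-1/2}S_j^\top\varepsilon_j,\qquad \bar\zeta=\frac1m\sum_jW_j\zeta_j.$$
With $\alpha=1/m$, the fixed-point equation becomes
$$(m-1)\,\Sigma^{1/2}(g_j-h)=W_j(\zeta_j-\beta-\tilde H_j\mathbf e).$$
Average over $j$ and apply $P$, using $P(g-h)=0$. Together with $(I-P)h=0$, this gives
$$PM\mathbf e=P\bar\zeta-\frac1m\sum_jPW_j\beta,\qquad (I-P)\mathbf e=-(I-P)\beta.$$
Since $\tilde H_j\le m\chi I$, we have $(3\chi)^{-1}I\le W_j\le I$, and hence $(3\chi^2)^{-1}I\le M\le\chi I$. Inverting $PMP$ on the range of $P$ yields
$$\|\mathbf e\|\le7\chi^3(\|\bar\zeta\|+\|\beta\|).$$

The last round is not de-regularized, so the final model satisfies
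$$(\alpha H_j+(1-\alpha)\Sigma)(f_j-f_0)=\alpha S_j^\top\varepsilon_j+(1-\alpha)L_Z(h-f_0)-\lambda f_0.$$
It follows that
$$\|\Sigma^{1/2}(f_j-f_0)\|\le2\|\zeta_j\|/m+\|\mathbf e\|+2\|\beta\|.$$

The source condition gives $\|\beta\|^2\le\chi\lambda^{2r+1}\|L_k^{-r}f_0\|^2$. Given the inputs, the noise variables are independent and centered. So by (3), the conditional second moments of $\|\bar\zeta\|$ and $\|\zeta_j\|/m$ are $O(\chi\lambda^{-s}/n)$. Finally, $\|f\|^2_{L^2_{\rho_{\mathbf x}}}\le\chi\|\Sigma^{1/2}f\|^2$. Altogether,
$$\mathbf E\|f_j-f_0\|^2_{L^2_{\rho_{\mathbf x}}}=O\Big(\mathbf E\chi^8\cdot\Big(\lambda^{2r+1}+\frac{\lambda^{-s}}n\Big)\Big)=O\Big(n^{-\frac{2r+1}{2r+1+s}}\Big).\qquad\square$$

## D. Auxiliary Lemmas

**Lemma D.1** (Ax, 1971, Theorem 3)**.** *Let $g_1,\dots,g_b$ be analytic functions on a connected open subset of $\mathbb R^M$, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(g,e^g)$ has transcendence degree at least $b+\operatorname{rank}(Dg)$ over $\mathbb R$. Consequently, the field generated by $g$, $e^g$ and the $M$ coordinate functions has transcendence degree at least $b+M$.*

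For the consequence, note that the differential of a function algebraic over a field lies in the span of the differentials of that field. Adjoining the coordinates raises the dimension of this span from $\operatorname{rank}(Dg)$ to $M$, so it raises the transcendence degree by at least as much.

**Lemma D.2** (definable choice and analytic cell decomposition; van den Dries & Miller, 1994)**.** *Let $\mathcal A\subset\mathbb R^M\times\mathbb R^{M'}$ be definable with parameters in the real exponential field. If its projection to $\mathbb R^M$ has positive measure, then $\mathcal A$ contains the graph of an analytic map on an open box.*

**Lemma D.3** (Rudi et al., 2015, Proposition 8)**.** *Suppose that $0<\lambda\le\|L_k\|$ and $\langle k_x,(L_k+\lambda I)^{-1}k_x\rangle\le\mathcal F$ almost surely. Let $\hat L$ be the empirical covariance operator of $N_0$ independent inputs, and put $\ell_\delta=\log(4\operatorname{tr}L_k/(\lambda\delta))$. Then, with probability at least $1-2\delta$,*
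$$\big\|(L_k+\lambda I)^{-1/2}(L_k-\hat L)(L_k+\lambda I)^{-1/2}\big\|\le\frac{2\ell_\delta(1+\mathcal F)}{3N_0}+\sqrt{\frac{2\ell_\delta\mathcal F}{N_0}}.$$
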